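\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\allowdisplaybreaks

\begin{document}
\title{Solving Almost All Systems of Structured Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
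\maketitle

\begin{abstract}
We study the recovery of $\bx\in\R^n$ from $m$ magnitudes $\psi_i=|\langle\bm a_i,\bx\rangle|$ when the sensing vectors are deterministic. Wang, Giannakis, Saad, and Chen asked whether $m=2n-1$ random equations of this kind can be solved stably and efficiently. We show that this is possible with no randomness in the sensing vectors at all. Take any equal-norm tight frame that is incoherent and does not split into nearly orthogonal parts, with $m/n$ above a constant $\delta_\R\approx1.58$. Then a reweighted iteration recovers every signal outside a set of vanishing measure, at a linear rate and with dimension-free stability to arbitrary bounded noise. It reaches accuracy $\epsilon$ with $\mathcal O(\log(n/\epsilon))$ matrix--vector products. Examples include an explicit Fourier frame with exactly $2n-1$ vectors, and the magnitudes of a signal together with those of its Hadamard or Hartley transform. With fast transforms the running time is $\mathcal O(n\log n\log(n/\epsilon))$. For complex signals we prove recovery to any fixed accuracy above $\delta_\C\approx2.27$, so three coded diffraction patterns suffice for almost all signals. The main tools are a trace formula for products of logarithmic length that involve a deterministic frame, and a local contraction bound that needs no restricted isometry property.
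\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $\bx\in\R^n$ that satisfies
\begin{equation}\label{eq:quad}
\psi_i=|\langle\bm a_i,\bx\rangle|,\qquad 1\le i\le m,
\end{equation}
where the data $\psi_i$ and the rows $\bm a_i^*$ of the matrix $\bA$ are known. The smallest number of equations that can determine every signal up to sign is $2n-1$ \cite{bce}. Wang, Giannakis, Saad, and Chen \cite{raf} asked for a stable polynomial-time method that succeeds with high probability at this count. Their reweighted amplitude flow (RAF) did so in simulations with Gaussian $\bm a_i$. It also reconstructed a large image from four coded diffraction patterns (CDP). Their theorem, however, requires Gaussian vectors and a sufficiently large ratio $m/n$.

The two experiments suggest that about two equations per real unknown are enough even when $\bA$ is a fixed, structured transform. This is the case that matters in practice, since instruments and fast algorithms apply Fourier-type matrices. We prove it for almost all signals and a broad deterministic class of matrices.

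Throughout, $^*$ is the (conjugate) transpose, $\|\cdot\|$ is the Euclidean or operator norm, and scalar functions act entrywise. We write $\dist(\bz,\bx)$ for the distance up to a global sign or phase, and ``whp'' for ``with probability $1-o(1)$ as $n\to\infty$.'' The letter $U$ denotes a standard normal variable. Constants $c,C>0$ do not depend on $n$ and may change between lines.

\subsection{Prior contributions}

For Gaussian vectors, gradient methods succeed with $\mathcal O(n)$ equations \cite{twf,raf}. Approximate message passing reaches any fixed accuracy once $m/n$ exceeds about $1.13$ \cite{barbier,mv,csx}. Lattice reduction needs only $n+1$ equations, but its guarantee requires exponentially small noise \cite{szb}.

Spectral methods and message passing have also been analyzed for rotationally invariant random matrices \cite{dbmm,mdxmw,zjvm}. For Haar matrices with orthonormal columns, Maillard et al.\ \cite{mlkz} computed the message passing thresholds, about $1.58$ in the real case and $2.27$ in the complex case. Simulations in this literature indicate that Fourier and Hadamard designs behave in the same way.

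Much less has been proved for such designs. Guarantees for the CDP model \cite{cdp,gkk}, including the recent ones \cite{hw,cjwx}, treat an arbitrary fixed signal but use a number of masks that grows with $n$. The work closest to ours is that of Dudeja and Bakhshizadeh \cite{db}. They proved that a fixed number of linearized message passing steps behave identically for Haar and randomly subsampled Hadamard matrices when the signal is Gaussian. Universality for a fixed number of nonlinear steps was established in \cite{dsl,wzf}.

These universality results do not give a recovery algorithm. A fixed number of steps makes progress only from a start that is already correlated with $\bx$, and it leaves a nonzero error. Both the beginning and the end of the algorithm need other arguments.

If the vectors may be tailored to the decoder, recovering almost all signals is elementary. For instance, one can measure $|x_i|$ and $|x_1+x_i|$. Our concern is with transforms that contain no such reference.

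\subsection{This work}

Our procedure has three stages.
\begin{enumerate}
\item[\textbf{S1)}] \textbf{Weighted maximal correlation initialization:} compute an extreme eigenvector of a weighted covariance matrix.
\item[\textbf{S2)}] \textbf{Reweighted reflections:} run a fixed number of message passing steps on the $m$ unknown inner products.
\item[\textbf{S3)}] \textbf{Reweighted gradient flow:} refine by amplitude flow, with weights given by the confidence score $|\bm a_i^*\bz|/\psi_i$ of \cite{raf}.
\end{enumerate}
Stage S2 is a form of vector approximate message passing \cite{oamp,gvamp}, and we analyze it through \cite{dsl}. The new results concern S1 and S3. For S1 we prove that the informative eigenvalue is separated from all the others, for every design in our class. For S3 we prove contraction on a ball of constant radius. This holds even though the range of $\bA$ may contain vectors with only $\mathcal O(\sqrt n)$ nonzero entries, which rules out the usual argument for Gaussian designs.

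Section \ref{sec:alg} describes the algorithm, Section \ref{sec:main} states the guarantees, and Section \ref{sec:designs} gives examples. The proofs are in Section \ref{sec:proofs}, with the longer lemmas proved in the Appendix.

\section{Algorithm: Reweighted Flow for Tight Frames}\label{sec:alg}

We consider a sequence of designs with $m/n\to\delta>1$, and put $b:=\delta-1$. In exact matrix identities $\delta$ stands for $m/n$. In limits and algorithmic parameters it stands for the limiting value. Define
\[
\bP:=\frac1m\bA\bA^*,\qquad \bPsi:=\delta\bP-\bI,\qquad Q_{ij}:=|\Psi_{ij}|^2 .
\]
The sequence is \emph{admissible} if the following hold for some constants $c_0,C_0>0$.
\begin{enumerate}
\item[\textbf{A1)}] \emph{Equal-norm tight frame:} $\bA^*\bA=m\bI$, and $\|\bm a_i\|^2=n$ for all $i$.
\item[\textbf{A2)}] \emph{Incoherence:} $\max_{i,j}|\Psi_{ij}|\le m^{-1/2+o(1)}$ and $\max_i\sum_j|\Psi_{ij}|^4\le C_0/m$.
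\item[\textbf{A3)}] \emph{Connectivity:} the second largest eigenvalue of $\bQ$ is at most $(1-c_0)b$.
\end{enumerate}
By A1), $\bP$ is an orthogonal projection, $\Psi_{ii}=0$, and $\Psi_{ij}=\bm a_i^*\bm a_j/n$ for $i\ne j$. Moreover,
\begin{equation}\label{eq:ids}
\bPsi\bA=b\bA,\qquad \bPsi^2=b\bI+(b-1)\bPsi,\qquad \textstyle\sum_jQ_{ij}=b,\qquad \Tr\bQ^2\le C_0 .
\end{equation}
Condition A3) cannot be dropped. The direct sum of two copies of an admissible design satisfies A1) and A2) after rescaling, but it loses the relative sign of the two halves of $\bx$.

Stages S1 and S2 use the data normalized so that $\|\bm\psi\|^2=m$.

\subsection{Weighted maximal correlation initialization}

Assume $b>1/2$. For a small $\zeta>0$, let $\kappa$ solve the linear equation
\begin{equation}\label{eq:kappa}
\E\Big[\frac{U^2+\kappa}{1+\zeta U^2}\Big(U^2-1-\frac1b\Big)\Big]=0 .
\end{equation}
As $\zeta\to0$ we have $\kappa\to2b-1>0$. Set
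\[
w(\psi):=c_\zeta\,\frac{1+\zeta\psi^2}{\kappa+\psi^2},\qquad D_\star:=\frac1w-1,\qquad \bY:=\frac1m\sum_{i=1}^mw(\psi_i)\bm a_i\bm a_i^*,
\]
where $c_\zeta$ is chosen so that $\E D_\star(U)=0$. Both $w$ and $D_\star$ are bounded. For small $\zeta$,
\begin{equation}\label{eq:dstar}
\E D_\star=0,\qquad b\,\E[D_\star U^2]=1,\qquad b\,\E D_\star^2<1,
\end{equation}
where the last quantity tends to $1/(2b)$ as $\zeta\to0$.

Let $\tilde\bz$ be a unit eigenvector for the smallest eigenvalue of $\bY$. By A1), it maximizes the correlation $\sum_i\frac{\psi_i^2}{\kappa+\psi_i^2}|\bm a_i^*\bz|^2$ on the sphere. Rational weights of this kind are familiar from random designs \cite{mm,mdxmw}. Let $\bom^0\in\R^m$ be the positive multiple of $[w(\psi_i)\bm a_i^*\tilde\bz]_i$ with $\|\bom^0\|^2=q_0m$, where
\begin{equation}\label{eq:q0}
q_0:=\frac1{1+v_\star},\qquad v_\star:=\frac{b\,\E[D_\star^2U^2]-1/b}{1-b\,\E D_\star^2}>0 .
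\end{equation}

\subsection{Reweighted reflections}

The entries of $\bom^t$ will behave like $\Omega:=q_tU+Z$. Here $U$ represents $\bm a_i^*\bx$, and $Z\sim\mathcal N(0,q_t(1-q_t))$ is independent of $U$. Fix a truncation level $B$, write $\bar\psi:=\min\{\psi,B\}$, and define
\[
\phi_t(\omega,\psi):=\bar\psi\tanh\frac{\bar\psi\,\omega}{1-q_t},\qquad
d_t:=\frac{\E[Z\phi_t(\Omega,|U|)]}{\E Z^2},\qquad H_t:=\phi_t(\Omega,|U|)-d_t\Omega,\qquad \theta_t:=\E[UH_t].
\]
The update is
\begin{equation}\label{eq:s2}
\frac{q_{t+1}}{1-q_{t+1}}=\frac{b\theta_t^2}{\E H_t^2-\theta_t^2},\qquad
\bom^{t+1}=\frac{q_{t+1}}{b\theta_t}\,\bPsi\big(\phi_t(\bom^t,\bm\psi)-d_t\bom^t\big).
\end{equation}
For $m=2n$, the matrix $\bPsi$ is the reflection in the range of $\bA$.

\subsection{Adaptively reweighted gradient flow}

The last stage uses the original data and an exponent $\beta\ge1$:
\begin{equation}\label{eq:s3}
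\bz^{t+1}=\bz^t-\frac1m\sum_{i=1}^m f(\bm a_i^*\bz^t,\psi_i)\,\bm a_i,\qquad
f(y,\psi):=\min\Big\{1,\frac{|y|}{\psi}\Big\}^{\beta}\big(y-\psi\operatorname{sign}y\big),
\end{equation}
with $f(y,0):=y$.

\subsection{Algorithmic parameters}

The parameters $\zeta,B,\beta$ and the number $T$ of reflections depend only on $\delta,c_0,C_0$. The scalar coefficients above are Gaussian integrals that can be computed in advance. Algorithm \ref{alg} collects the three stages.

\begin{algorithm}[h]
\caption{Reweighted flow for tight frames}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bA$, data $\bm\psi\ge\bm0$, and parameters $\zeta,B,T,\beta$. Set $r:=\|\bm\psi\|/\sqrt m$.
\STATE \textbf{Initialize:} compute $\tilde\bz$ and $\bom^0$ from the data $\bm\psi/r$.
\STATE \textbf{Reflect:} run \eqref{eq:s2} for $0\le t<T$ with the data $\bm\psi/r$. Set $\bz^0:=r\bA^*\bom^T/m$.
\STATE \textbf{Refine:} run \eqref{eq:s3} for $t=0,1,\ldots$
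\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

For $0<q<1$, let $\Omega=qU+Z$ with $Z\sim\mathcal N(0,q(1-q))$ independent of $U$. Define
\begin{equation}\label{eq:thr}
d(q):=\frac{\E\big|U-\E[U\mid\Omega,|U|]\big|^2}{1-q},\qquad
\delta_\R:=1+\sup_{0<q<1}\frac{q\,d(q)}{1-d(q)} .
\end{equation}
Define $\delta_\C$ by the same formula with circular complex Gaussians. These are the message passing thresholds of Haar matrices, numerically about $1.58$ and $2.27$ \cite{mlkz}. We use only the following rigorous bounds.

\begin{lemma}\label{lem:thr}
We have $3/2\le\delta_\R<2$ and $2\le\delta_\C\le2.6$.
\end{lemma}

We say that a cone $\mathcal G_n$ \emph{contains almost all signals} if its share of the uniform measure on the unit sphere tends to one.

\begin{theorem}[Exact and stable recovery]\label{thm:real}
Consider any admissible sequence of real designs with $\delta>\delta_\R$. There are parameters $\zeta,B,T,\beta$ and constants $\epsilon_0>0$, $0<\nu<1$, depending only on $\delta,c_0,C_0$, and cones $\mathcal G_n$ containing almost all signals, with the following property. For every $\bx\in\mathcal G_n$ and all data $\bm\psi=|\bA\bx|+\bm\eta\ge\bm0$ with $\|\bm\eta\|_\infty\le\epsilon_0\|\bx\|$, Algorithm \ref{alg} satisfies
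\begin{equation}\label{eq:main}
\dist(\bz^t,\bx)\le\frac1{10}(1-\nu)^t\|\bx\|+\frac{\|\bm\eta\|}{\nu\sqrt m},\qquad t=0,1,\ldots
\end{equation}
In particular, this holds for every admissible sequence with $m=2n-1$.
\end{theorem}

The noise may depend arbitrarily on $\bA$ and $\bx$. The proof shows that $\bY$ has a constant spectral gap and that a small constant error in $\tilde\bz$ is harmless. Hence $\mathcal O(\log n)$ shifted power iterations from a random start suffice whp. Without noise, relative accuracy $\epsilon$ therefore costs $\mathcal O(\log(n/\epsilon))$ multiplications by $\bA$ and $\bA^*$.

For a complex design, put $Q'_{ij}:=\Psi_{ij}^2$. We call it admissible if A1) and A2) hold, and A3) holds for the Hermitian matrix $\bQ\oplus\bQ'$. The extra block excludes designs that cannot distinguish $\bx$ from its conjugate. In S2 we use the complex posterior mean given in Appendix \ref{app:complex}.

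\begin{theorem}[Complex designs]\label{thm:complex}
Consider any admissible sequence of complex designs with $\delta>\delta_\C$, and fix $\epsilon>0$. There are parameters $\zeta,B,T$, a constant $\epsilon_0>0$, and cones containing almost all signals, on which $\dist(\bz^0,\bx)\le\epsilon\|\bx\|$ whenever $\|\bm\eta\|_\infty\le\epsilon_0\|\bx\|$.
\end{theorem}

\section{Explicit Designs}\label{sec:designs}

\emph{A Fourier frame with $2n-1$ vectors.} Let $m\equiv1\pmod4$ be prime and $n=(m+1)/2$. Let the columns of $\bA$ be the real trigonometric basis of the functions on $\mathbb Z_m$ whose frequencies are zero or quadratic residues, scaled to satisfy A1). The quadratic Gauss sum gives $\Psi_{ij}=(1\pm\sqrt m)/(m+1)$ for $i\neq j$. Thus all off-diagonal entries of $\bQ$ equal $(1+o(1))/m$, which implies A2) and A3). By Theorem \ref{thm:real}, almost all of these systems are solved stably in time $\mathcal O(n\log n\log(n/\epsilon))$. The same verification applies to all real equiangular tight frames with $\delta>\delta_\R$.

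\emph{A signal and its transform.} The real form of the problem of Gerchberg and Saxton \cite{gs} asks for $\bx$ given $|\bx|$ and $|\bm W\bx|$, where $\bm W$ is orthogonal. Here $m=2n$, and the off-diagonal blocks of $\bPsi$ are $\bm W$ and $\bm W^*$. For any normalized Hadamard matrix, $W_{jk}^2=1/n$. For the Hartley transform, $W_{jk}^2=(1+\sin(4\pi jk/n))/n$, and the oscillating part has operator norm at most $\sqrt{2/n}$. Both designs are admissible.

\emph{Coded diffraction patterns.} Let $\bA$ stack $K$ blocks, each an unnormalized Fourier matrix times a diagonal mask. As in \cite{raf}, the masks have independent entries, uniform on $\{\pm1,\pm\mathrm i\}$. An off-diagonal block of $\bPsi$ is circulant, with entries $\hat g(k)=n^{-1}\sum_tg(t)e^{-2\pi\mathrm ikt/n}$, where $g$ is again such a mask.

Hoeffding's inequality gives $\|\hat g\|_\infty\le C\sqrt{\log n/n}$ whp. The function $\|\hat g\|_4$ of $g$ is convex and $n^{-1/2}$-Lipschitz, and $\E\|\hat g\|_4^4\le3/n$. Talagrand's convex concentration inequality then gives A2) whp.

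The corresponding blocks of $\bQ$ and $\bQ'$ have eigenvalues $n^{-1}\sum_tg(t)\overline{g(t+s)}$ and $n^{-1}\sum_tg(t)g(s-t)$, $s\in\mathbb Z_n$. By bounded differences these are uniformly $o(1)$ whp, except for the first at $s=0$, which equals one. This gives A3). Hence Theorem \ref{thm:complex} applies whp to every fixed $K\ge3$. The same computation for $\bQ$ shows that Theorem \ref{thm:real} applies whp to the Walsh--Hadamard transform with $K\ge2$ random sign masks.

\section{Proofs}\label{sec:proofs}

The conclusions are invariant under scaling, so we may draw $\bx\sim\mathcal N(\bm0,\bI/n)$ and prove that they hold whp. Then $\bu:=\bA\bx\sim\mathcal N(\bm0,\bI+\bPsi)$, and we can write $\bu=\sqrt\delta\bP\bm g$ with $\bm g\sim\mathcal N(\bm0,\bI_m)$. In particular, every $L$-Lipschitz function $F$ obeys
\begin{equation}\label{eq:conc}
\mathbb P\big(|F(\bu)-\E F(\bu)|>s\big)\le2e^{-s^2/(2\delta L^2)} .
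\end{equation}
Until Section \ref{sec:finish} we take $\bm\psi=|\bu|$ and omit the normalization by $r$.

We first record what a fixed number of steps does. Let $h(\omega,\psi)$ be odd in $\omega$. Given $(\mu,v)$, let $Z\sim\mathcal N(0,v)$ be independent of $U$, and put
\begin{equation}\label{eq:se}
H:=h(\mu U+Z,|U|),\qquad \mu^+:=b\,\E[UH],\qquad v^+:=b\big(\E H^2-(\E[UH])^2\big).
\end{equation}
A \emph{chain} is a finite recursion $\bom_0=\bu$, $\bom_{j+1}=\bPsi h_j(\bom_j,|\bu|)$, with such functions $h_j$ that are globally Lipschitz. Its parameters start at $(1,0)$ and follow \eqref{eq:se}, and we require $\E[ZH]=0$ at each step.

A sequence of random vectors $\bom$ has \emph{type} $(\mu,v)$ if, for every $\epsilon>0$, some chain ends within $\epsilon\sqrt m$ of $\bom$ whp and has final parameters within $\epsilon$ of $(\mu,v)$. The following consequence of \cite{dsl} is derived in Appendix \ref{app:se}.

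\begin{lemma}\label{lem:se}
Let $\bom$ have type $(\mu,v)$.
\begin{enumerate}
\item[(i)] If $F$ is continuous, has at most quadratic growth, and satisfies $F(-\omega,-u)=F(\omega,u)$, then $\frac1m\sum_iF(\omega_i,u_i)\to\E F(\mu U+Z,U)$ in probability.
\item[(ii)] Suppose $v>0$ or $\bom=\bu$. Let $h$ be continuous, odd in $\omega$, and Lipschitz in $\omega$ uniformly in $\psi$. If $\E[ZH]=0$, then $\bPsi h(\bom,|\bu|)$ has type $(\mu^+,v^+)$.
\end{enumerate}
\end{lemma}

\subsection{Weighted maximal correlation initialization}

\begin{proposition}\label{prop:init}
Let the design be admissible with $\delta>3/2$, and let $\zeta>0$ be small enough. Then whp the two smallest eigenvalues of $\bY$ differ by at least a positive constant. If the sign of $\tilde\bz$ is chosen so that $\langle\tilde\bz,\bx\rangle\ge0$, then $\bom^0$ has type $(q_0,q_0(1-q_0))$.
\end{proposition}

Lemma \ref{lem:se} will produce one informative eigenvalue. The difficulty is to exclude all competitors, because limits of normalized moments do not see individual eigenvalues. We pass to a nonsymmetric matrix, in analogy with the relation between the Bethe Hessian and the non-backtracking matrix of a graph \cite{skz,blm}.

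Let $D\neq0$ be a fixed even polynomial with $\E D(U)=0$. Put
\[
\bD:=\operatorname{diag}(D(u_i)),\qquad \alpha:=\E D''(U),\qquad \sigma^2:=\E D(U)^2,\qquad \rho:=\sigma\sqrt b,\qquad \Lambda:=\max\{|\alpha|b,\rho\}.
\]

\begin{lemma}[Trace formula]\label{lem:trace}
Assume A1) and A2), fix $K>0$, and let $2\le L\le K\log m$. Suppose that $D_1,\ldots,D_L$ all equal $D$, except for at most two that equal $D^2-\sigma^2$. With $\bD_j:=\operatorname{diag}(D_j(u_i))$,
\[
\Big|\E\Tr\prod_{j=1}^L(\bPsi\bD_j)-\Tr\bQ^L\prod_{j=1}^L\E D_j''(U)\Big|\le C\big(L\rho^L+m^{-1/300}\Lambda^L\big).
\]
\end{lemma}

This is proved in Appendix \ref{app:trace}. Appendix \ref{app:out} deduces the following bounds on outlying eigenvalues. Eigenvalues are always counted with algebraic multiplicity.

\begin{lemma}\label{lem:out}
Let the design be admissible.
\begin{enumerate}
\item[(i)] The spectral radius of $\bPsi\bD$ is at most $2\Lambda$ whp.
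\item[(ii)] Let $D(u)=u^2-1$ and $b>1/2$. There are a constant $c_1=c_1(\delta,c_0,C_0)>0$ and a random integer $N\ge0$ with $\E N\le1+o(1)$, such that whp $\bPsi\bD$ has at most $N$ eigenvalues in $[2b(1-c_1),\infty)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cross}
Suppose $t>0$ and $\bI+t\bD\succ0$, and let $\bY_t:=\frac1m\bA^*(\bI+t\bD)^{-1}\bA$. The number of eigenvalues of $\bY_t$ that are at most $b/\delta$ does not exceed the number of eigenvalues of $\bPsi\bD$ in $[1/t,\infty)$.
\end{lemma}

\begin{proof}
Since $\bY_0=\bI$, each ordered eigenvalue that is at most $b/\delta$ at time $t$ equals $b/\delta$ at some time $s\in(0,t]$. Suppose $\bY_s\bz=(b/\delta)\bz$, and put $\bom:=(\bI+s\bD)^{-1}\bA\bz$. Then $\delta\bP\bom=b\bA\bz$, so
\[
s\bPsi\bD\bom=(\delta\bP-\bI)(\bA\bz-\bom)=\bom .
\]
The map $\bz\mapsto\bom$ is injective, which accounts for multiplicities.
\end{proof}

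\begin{proof}[Proof of Proposition \ref{prop:init}]
We first construct an approximate eigenvector by an iteration started at the truth, a device also used in \cite{mv}. Let $\bD_\star:=\operatorname{diag}(D_\star(u_i))$, and define
\[
\bom_0:=\bu,\qquad \bom_{j+1}:=\bPsi\bD_\star\bom_j,\qquad \bm\Delta_j:=\bom_{j+1}-\bom_j .
\]
By \eqref{eq:dstar} and Lemma \ref{lem:se}, $\bom_j$ has type $(1,v_j)$, where $v_{j+1}=b\E[D_\star^2U^2]-1/b+v_j\,b\E D_\star^2$. Thus $v_j\to v_\star$. Also $\bm\Delta_0=\bPsi(\bD_\star-\bI/b)\bu$ and $\bm\Delta_{j+1}=\bPsi\bD_\star\bm\Delta_j$. Hence $\bm\Delta_j$ has type $(0,v_1(b\E D_\star^2)^j)$, and the limit of $\|\bm\Delta_j\|/\sqrt m$ decays geometrically in $j$.

Put $\bz_j:=\delta\bA^*\bD_\star\bom_j/m$. By \eqref{eq:ids},
\[
\bA\bz_j=(\bI+\bD_\star)\bom_j+\bm\Delta_j,\qquad \bA^*\bom_{j+1}/m=(b/\delta)\bz_j .
\]
Since $\bY=\frac1m\bA^*(\bI+\bD_\star)^{-1}\bA$, it follows that
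\begin{equation}\label{eq:approx}
\|\bY\bz_j-(b/\delta)\bz_j\|\le C\|\bm\Delta_j\|/\sqrt m .
\end{equation}
Moreover $\langle\bz_j,\bx\rangle\to\delta/b$ in probability. As $j$ is arbitrary, $\bY$ has an eigenvalue $b/\delta+o(1)$ whp.

Next let $D(u)=u^2-1$ and $t:=1/(1+\kappa)<1$. Under the Gaussian law weighted by $U^2+\kappa$, the mean of $U^2$ is $1+2t$. The further decreasing weight $1/(1+\zeta U^2)$ strictly lowers this mean, to $1+1/b$ by \eqref{eq:kappa}. Hence $1/t<2b$, and for small $\zeta$ we have $1/t>2b(1-c_1)$.

Write $w=a_0+a_1/(1+tD)$ with $a_0,a_1>0$, so that $\bY=a_0\bI+a_1\bY_t$. Taking expectations in the identity $(1+D_\star)(a_0(1+tD)+a_1)=1+tD$ gives $a_0(1+t/b)+a_1=1$. Consequently,
\[
y_\star:=a_0+a_1\frac b\delta=\frac b\delta+\frac{a_0(1-t)}\delta>\frac b\delta .
\]
By Lemmas \ref{lem:out}(ii) and \ref{lem:cross}, whp $\bY$ has at most $N$ eigenvalues that are at most $y_\star$. We have found one, so $N\ge1$ whp. Therefore $\mathbb P(N\ge2)\le\E N-\mathbb P(N\ge1)\le o(1)$. This proves the gap.

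By \eqref{eq:approx} and the gap, $\tilde\bz$ is within $C\|\bm\Delta_j\|/\sqrt m$ of $\bz_j/\|\bz_j\|$ whp. Also $\|q_0\bom_j\|^2/m\to q_0^2(1+v_j)$, which tends to $q_0$ as $j\to\infty$. So for every $\epsilon>0$ and all large fixed $j$, we have $\|\bom^0-q_0\bom_j\|\le\epsilon\sqrt m$ whp. Finally, $q_0^2v_\star=q_0(1-q_0)$.
\end{proof}

\subsection{Reweighted reflections}

\begin{proposition}\label{prop:mid}
Let $\delta>\delta_\R$ and $\epsilon>0$. There are $T$ and $B$ such that $\|\bA^*\bom^T/m-\bx\|\le\epsilon$ whp.
\end{proposition}

\begin{proof}
Consider first the scalar recursion with $B=\infty$, and write $q=q_t$ and $d=d(q)\in(0,1)$. Then $\phi_t=\E[U\mid\Omega,|U|]$, so
\[
\E[\Omega\phi_t]=q,\qquad \E[U\phi_t]=\E\phi_t^2=1-(1-q)d .
\]
These identities give $d_t=d$, $\theta_t=1-d$, and $\E H_t^2-\theta_t^2=d(1-d)(1-q)$. By \eqref{eq:thr},
\[
\frac{q_{t+1}}{1-q_{t+1}}=\frac{b(1-d)}{d(1-q)}>\frac q{1-q}.
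\]
The map $q_t\mapsto q_{t+1}$ is continuous on $(0,1)$, so $q_t\to1$. Choose $T$ with $1-q_T<\epsilon^2/2$. By dominated convergence, this inequality persists for a large finite $B$.

For that $B$, Proposition \ref{prop:init} and Lemma \ref{lem:se}(ii) show that $\bom^t$ has type $(q_t,q_t(1-q_t))$ for $t\le T$. Hence $\|\bA^*\bom^T/m-\bx\|^2\le\|\bom^T-\bu\|^2/m\to1-q_T$.
\end{proof}

\subsection{Exact phase retrieval from noiseless data}

Let $\be:=\bA(\bz-\bx)$. The equations that may fail to pull $\bz$ toward $\bx$ are those in
\[
\mathcal B(\be):=\{i:\ 1/(2\beta)\le-e_i/u_i\le4\}.
\]
For Gaussian designs, no vector in the range of $\bA$ is concentrated on a small set. That is false here. We show instead that concentrated vectors are too few for any of them to match the signs of $\bu$. The proof is in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
For an admissible design there is $\varepsilon=\varepsilon(\delta)\in(0,1)$ with the following property. For every $\beta\ge1$ there is $\gamma_0>0$ such that whp
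\[
\|\be_{\mathcal B(\be)^c}\|\ge\varepsilon\|\be\|\qquad\text{for all }\be\in\operatorname{range}(\bA)\text{ with }\|\be\|^2\le\gamma_0m .
\]
\end{lemma}

\begin{proposition}[Local error contraction]\label{prop:local}
Let $\beta=12/\varepsilon^2$ and $\nu=\varepsilon^2/4$. Whp, simultaneously for all $\bz$ with $\|\bz-\bx\|^2\le\gamma_0$, one noiseless step of \eqref{eq:s3} gives a point $\bz^+$ with $\|\bz^+-\bx\|\le(1-\nu)\|\bz-\bx\|$.
\end{proposition}

\begin{proof}
Put $s_i:=|u_i+e_i|/|u_i|$. Then $f(u_i+e_i,|u_i|)=k_ie_i$, where
\[
k_i=\min\{1,s_i\}^\beta\quad\text{if }u_i(u_i+e_i)\ge0,\qquad
k_i=\min\{1,s_i\}^\beta\,\frac{s_i-1}{s_i+1}\quad\text{otherwise}.
\]
Since $s^\beta(1-s)\le1/\beta$ on $[0,1]$, we have $-1/\beta\le k_i\le1$. Outside $\mathcal B(\be)$ we have $k_i\ge1/2$. Now $\bA(\bz^+-\bx)=\bP[(1-k_i)e_i]_i$, so Lemma \ref{lem:local} gives
\[
m\|\bz^+-\bx\|^2\le(1+1/\beta)^2\|\be\|^2-\tfrac34\|\be_{\mathcal B(\be)^c}\|^2\le(1-\varepsilon^2/2)\,m\|\bz-\bx\|^2 .\qedhere
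\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:real}}\label{sec:finish}

Choose $\beta,\nu,\gamma_0$ as in Proposition \ref{prop:local}, and put $\epsilon:=\min\{\sqrt{\gamma_0},1/10\}/4$. Choose $\zeta,T,B$ by Propositions \ref{prop:init} and \ref{prop:mid}. We work on the event where all three propositions hold and $|\|\bx\|-1|\le\epsilon_0$, with $\epsilon_0$ small. This event has probability $1-o(1)$ and does not involve $\bm\eta$.

By A1), $|r-\|\bx\||\le\|\bm\eta\|_\infty$. Hence $|\psi_i/r-|u_i||\le C\epsilon_0(1+|u_i|)$. Because $|w'(\psi)|\le C(1+\psi)^{-3}$, every weight changes by at most $C\epsilon_0$, and $\bY$ changes by at most $C\epsilon_0$ in operator norm. The spectral gap shows that $\tilde\bz$ and $\bom^0/\sqrt m$ change by at most $C\epsilon_0$, up to sign. The sign is irrelevant because all later updates are odd.

The $T$ maps in \eqref{eq:s2} are Lipschitz in $(\bom,\bm\psi)$, with constants independent of $n$. For small $\epsilon_0$ we therefore have $\|\bz^0-\bx\|\le2\epsilon$.

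Finally, $f$ is $1$-Lipschitz in $\psi$. Indeed, with $s=|y|/\psi$, the quantity $|\partial_\psi f|$ equals $1$ for $s>1$, and equals $s^\beta|\beta(1-s)-1|\le1$ for $s<1$. Thus
\[
\|\bz^{t+1}-\bx\|\le(1-\nu)\|\bz^t-\bx\|+\|\bm\eta\|/\sqrt m
\]
whenever $\|\bz^t-\bx\|^2\le\gamma_0$. If $2\epsilon_0\le\nu\sqrt{\gamma_0}$, the iterates stay in this ball. Summing the recursion gives \eqref{eq:main}. \hfill$\square$

\section{Conclusions}

Stable recovery from $2n-1$ magnitudes does not require random sensing vectors. Tightness, incoherence, and connectivity suffice for almost all signals, down to the ratio at which message passing succeeds for Haar matrices.

The guarantees are asymptotic. We give no rate for the measure of the exceptional set, and no numerical values for $\zeta,B,T,\beta$. We do not claim that $\delta_\R$ is optimal among efficient algorithms. In the complex case we obtain any fixed accuracy, and exact convergence would require a complex counterpart of Lemma \ref{lem:local}.

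\appendices
\section{Proof of Lemma \ref{lem:trace}}\label{app:trace}

\emph{Expansion.} Expand the trace over closed walks of length $L$. Group the walks by the partition of their positions into classes of equal indices, and call the classes vertices. Consecutive positions lie in different classes because $\Psi_{ii}=0$. A vertex $v$ visited $r_v$ times carries the even polynomial $F_v:=\prod_{j\in v}D_j$. For distinct indices $i_v$, Wick's formula reads
\begin{equation}\label{eq:wick}
\E\prod_vF_v(u_{i_v})=\sum_\Gamma\prod_v\E F_v^{(d_v)}(U)\prod_{v<v'}\frac{\Psi_{i_vi_{v'}}^{\Gamma_{vv'}}}{\Gamma_{vv'}!}.
\end{equation}
Here $\Gamma$ ranges over loopless multigraphs on the vertices, and $d_v$ is the degree of $v$ in $\Gamma$.

A \emph{shape} is a partition together with a graph $\Gamma$ whose coefficient is nonzero. Let $G$ be the multigraph formed by the steps of the walk and the edges of $\Gamma$. The shape contributes its coefficient times
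\[
S(G):=\sum_{(i_v)\text{ distinct}}\ \prod_{vv'\in E(G)}\Psi_{i_vi_{v'}} .
\]
Each $d_v$ is even, and $d_v\ge2$ when $r_v=1$ because the $D_j$ are centered. So $G$ is connected, and all its degrees $2r_v+d_v$ are even and at least four.

Call a vertex \emph{regular} if its edges are exactly two double edges leading to two different neighbors. Call the other vertices \emph{exceptional}, and let $s$ be the sum of their degrees.

If $G$ consists of two vertices joined by four edges, then $L\le4$ and $S(G)\le C_0$. The claimed main term is also bounded when $L=2$. Both are absorbed by $CL\rho^L$, and we set them aside.

\emph{Shapes with $s=0$.} Now $G$ is a doubled cycle. The number of times the walk uses a double edge has the same parity all around the cycle.

If the parity is odd, the walk goes around once and $\Gamma$ is the same cycle. The coefficient is $\prod_j\E D_j''(U)$. Put $M:=1+\sqrt m\max|\Psi_{ij}|=m^{o(1)}$. Since $(\bQ^a)_{ii}\le b^{a-1}M^2/m$ for $a\ge1$, removing the distinctness constraint gives
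\[
S(G)=\Tr\bQ^L+\mathcal O(L^2b^LM^4/m).
\]
This produces the main term, with an acceptable error.

If the parity is even, the walk either goes twice around the cycle or runs along a path and back. There are at most $CL$ such shapes. All but at most two vertices are visited twice, so the coefficient is at most $C\sigma^L$ in modulus. The number $V$ of vertices is $L/2$ or $L/2+1$, and $|S(G)|\le\Tr\bQ^V\le Cb^{L/2}$. These shapes contribute at most $CL\rho^L$.

\emph{Size of a shape with $s>0$.} The $R$ regular vertices form doubled paths between exceptional vertices. Consider such a path with $l\ge1$ interior vertices. Bound each of its two end double edges by $M^2/m$, and sum the interior using the row sums of $\bQ$. The result is at most $b^{l-1}M^4/m$. Bounding all other edges by $M/\sqrt m$ gives
\begin{equation}\label{eq:crude}
|S(G)|\le b^R(CM)^{Cs}\,m^{-\sum_v(\deg v-4)/4}.
\end{equation}
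If the vertices of degree at least six have total degree at least $s/10$, the last factor is at most $m^{-s/120}$.

Otherwise we use cancellation. At least $9s/40-s/10=s/8$ exceptional vertices have degree four and only neighbors of degree four. Each of them lies on an edge of multiplicity one. There are thus at least $s/16$ single edges whose endpoints both have degree four. Each such edge is within distance one of at most $25$ of them, itself included. A greedy choice gives an induced matching of $p\ge s/400$ of these edges.

Fix the indices of all unmatched vertices. To handle distinctness among the $2p$ matched vertices, we use random coloring \cite{ayz}. Give each element of $\{1,\ldots,m\}$ an independent uniform color from $\{1,\ldots,2p\}$, and restrict the $j$th matched vertex to unused indices of color $j$. The sum over distinct indices is $(2p)^{2p}\le L^s$ times the expectation of the restricted sum.

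Since the matching is induced, the restricted sum is a product of $p$ bilinear forms $\bm f^*\bPsi\bm f'$, with $\|\bm f\|_\infty,\|\bm f'\|_\infty\le(M/\sqrt m)^3$. Each form is at most $\|\bPsi\|\,m(M/\sqrt m)^6$ in modulus. The bound \eqref{eq:crude} used $m^2(M/\sqrt m)^7$ in its place. Summing the unmatched indices as before, we gain a factor $Cm^{-1/2}$ for each matched edge. In both cases,
\[
|S(G)|\le b^R(CML)^{Cs}m^{-s/800}.
\]

Apart from at most two vertices, a regular vertex has coefficient $\alpha$ if visited once and $\sigma^2$ if visited twice. Recall that $|\alpha|b\le\Lambda$ and $\sigma^2b\le\Lambda^2$. An exceptional vertex has coefficient at most $(Cr_v)^{Cr_v}$, and these $r_v$ sum to at most $s/2$. Hence the shape contributes at most $\Lambda^L(CML)^{Cs}m^{-s/800}$.

\emph{Number of shapes with a given $s>0$.} Up to isomorphism, $G$ is specified by at most $s/2$ edges or paths between exceptional vertices, together with the path lengths. This gives $(CL)^{Cs}$ choices.

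The walk visits exceptional vertices at most $s/2$ times. Between two such visits it reverses direction at most once, because a second reversal would use a double edge three times. So the walk is specified by its first step, its reversal times, and its step after each exceptional visit. This again gives $(CL)^{Cs}$ choices. The walk and $G$ determine the shape.

Since $ML=m^{o(1)}$, the sum over $s\ge4$ is at most $\Lambda^Lm^{-1/200+o(1)}$. This completes the proof.

\section{Proof of Lemma \ref{lem:out}}\label{app:out}

Let $\bT:=\bPsi\bD$, and let $p$ be a real polynomial with bounded degree and coefficients. Let $\Lambda_p$ be the largest modulus of an eigenvalue of $\alpha\bQ$ that is not a root of $p$, or zero if there is none. We claim that, for $2\le k=\mathcal O(\log m)$,
\begin{equation}\label{eq:frob}
\E\|\bT^{k+1}p(\bT)\|_F^2\le C(\log m)^C\big(m\rho^{2k}+m^{-1/300}\Lambda^{2k}+\Lambda_p^{2k}\big).
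\end{equation}

The matrices $\bF_k:=\bD\bT^kp(\bT)$ are symmetric. They satisfy $\bF_k=\bF_{k-1}\bPsi\bD=\bD\bPsi\bF_{k-1}$ and $\bT^{k+1}p(\bT)=\bPsi\bF_k$. By \eqref{eq:ids},
\[
\bPsi\bD^2\bPsi=\bH+\rho^2\bI,\qquad \bH:=\bPsi(\bD^2-\sigma^2\bI)\bPsi+\sigma^2(b-1)\bPsi .
\]
Hence $\bF_k^2=\bF_{k-1}\bH\bF_{k-1}+\rho^2\bF_{k-1}^2$. Iterating this identity in both $\Tr\bF_k^2$ and $\Tr\bH\bF_k^2$ gives
\[
\Tr\bF_k^2=\sum_{j=2}^k(j-1)\rho^{2j-4}\Tr\big[(\bH\bF_{k-j})^2\big]+k\rho^{2k-2}\Tr\bH\bF_0^2+\rho^{2k}\Tr\bF_0^2 .
\]
The last two traces are at most $Cm(1+\|\bu\|_\infty)^C$ in modulus, which has expectation at most $Cm(\log m)^C$.

Each $\Tr[(\bH\bF_i)^2]$ is a bounded combination of traces covered by Lemma \ref{lem:trace}. Their main terms are obtained by replacing $\bPsi$ with $\bQ$ and each $\bD_j$ with $\E D_j''(U)$. The main terms therefore add up to
\[
\Tr\big[(c'\bQ^2+c''\bQ)^2(\alpha\bQ)^{2i}p(\alpha\bQ)^2\big]
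\]
with bounded $c',c''$. This is at most $C\Lambda_p^{2i}$ because $\Tr\bQ^2\le C_0$. Adding the error terms and summing over $j$ proves \eqref{eq:frob}.

For (i), take $p=1$ and $k=\lceil\log_2m\rceil$, and apply Markov's inequality.

For (ii), we have $\alpha=\sigma^2=2$ and $\Lambda=2b>\rho$. Let $1=\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $\bQ/b$. Choose $k=\lceil K\log m\rceil$ with $K$ so large that $m(\rho/\Lambda)^{2k}\le1/m$, and set
\[
g(z):=z^{k+1}\prod_{j\ge2:\ |\lambda_j|\ge1/2}\frac{z-\lambda_j}{1-\lambda_j}.
\]
The product has at most $4C_0/b^2$ factors, and its denominators are at least $c_0$ by A3).

Let $z_1,\ldots,z_m$ be the eigenvalues of $\bT/\Lambda$. Schur's inequality and \eqref{eq:frob}, with $\Lambda_p\le\Lambda/2$, give a constant $c>0$ such that
\[
\E\sum_i|z_i-1|^2|g(z_i)|^2\le m^{-4c}.
\]
Let $N$ count the $z_i$ with $|z_i-1|\le m^{-c}$, and let $X$ be the sum of $|g(z_i)|^2$ over all other $z_i$. Then $\E X\le m^{-2c}$. Each counted eigenvalue has $g(z_i)^2=1+o(1)$, uniformly. By Lemma \ref{lem:trace},
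\[
(1-o(1))\,\E N\le\E\Tr g(\bT/\Lambda)^2+\E X=\sum_jg(\lambda_j)^2+o(1)=1+o(1).
\]
Finally, if $c_1\le c_0/2$ is small enough, every real $z\ge1-c_1$ has $g(z)^2>m^{-c}$ for large $m$. Since $X\le m^{-c}$ whp, all such eigenvalues are counted by $N$.

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

In this proof $C_\delta$ denotes constants that depend only on $\delta$. Other constants may also depend on $\varepsilon,\beta,C_0$. We fix $\varepsilon$ small in terms of $\delta$, and choose $\gamma_0$ last.

\emph{Step 1: Small measurements.} We claim that there is $s_0>0$ such that whp
\begin{equation}\label{eq:small}
\bPsi_{\mathcal S\mathcal S}\preceq\tfrac b2\bI,\qquad \mathcal S:=\{i:|u_i|\le s_0\}.
\end{equation}
Polynomials are dense in $L^4$ of the Gaussian measure plus an atom at zero. So there is an even polynomial $p$ with $\E p(U)^4$ as small as we wish and $p(0)^2>4\delta/b$.

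Take $D=p^2-\E p^2$. Since $|\alpha|=|\E[D(U)(U^2-1)]|\le\sqrt2\sigma$, we can arrange that $2\Lambda<1$ and $1+D\ge3/4$. For small $s_0$, also $1+D\ge4\delta/b$ on $[-s_0,s_0]$.

Lemmas \ref{lem:out}(i) and \ref{lem:cross} give $\bY_1\succ(b/\delta)\bI$ whp. For every $\be$ in the range of $\bA$, this implies
\[
\frac b\delta\|\be\|^2\le\frac b{4\delta}\|\be\|^2+\frac43\|\be_{\mathcal S^c}\|^2 .
\]
Thus $\|\be_{\mathcal S}\|^2\le(1-b/(2\delta))\|\be\|^2$, that is, $\|\bP_{\mathcal S\mathcal S}\|\le1-b/(2\delta)$. This is \eqref{eq:small}. We decrease $s_0$ so that $\mathbb P(|U|\le2s_0)\le\varepsilon^2$.

\emph{Step 2: Scales and nets.} Let $J:=\lceil\varepsilon^{-2}\rceil$. A \emph{scale} is a pair $(\gamma,j)$ with $\gamma\in\{\gamma_0,\gamma_0/2,\gamma_0/4,\ldots\}$ and $1\le j\le J$. For each scale put
\[
k:=\gamma m,\quad \ell:=\log(1/\gamma),\quad \tau:=\ell^{-2j},\quad \theta:=\frac{\varepsilon\tau}{2\beta},\quad N:=\frac{16\beta^2k}{\tau^2},\quad \varpi:=\gamma^{1/8}.
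\]
For small $\gamma_0$, a fixed positive power of $\gamma$ times a fixed power of $\ell$ or $1/\tau$ is uniformly small. We use this repeatedly.

Let $\mathcal V$ be the set of $\bv\in(\theta\mathbb Z)^m$ with $\|\bv\|^2\le k$ whose nonzero entries have modulus in $[\tau/(4\beta),4\ell]$. These vectors have at most $N$ nonzero entries. Let $\mathcal V'\subseteq\mathcal V$ consist of those with at most $3\varpi N$ nonzero entries. Counting supports and values gives
\[
\log|\mathcal V|\le CN\ell,\qquad \log|\mathcal V'|\le C\varpi N\ell .
\]
If $N<1$ then $\mathcal V=\{\bm0\}$, and if $3\varpi N<1$ then $\mathcal V'=\{\bm0\}$. Define the $1$-Lipschitz function $\Theta(y):=\operatorname{sign}(y)\min\{(|y|-\theta)_+,4\ell\}$, and let
\[
\mathcal P:=\{\bm p=\Theta(\bPsi\bv'/(b\varpi)):\ \bv'\in\mathcal V',\ \|\bm p\|^2\le4k\}.
\]
All these sets are deterministic. Let $\chi(u)$ be $u/\tau$ clipped to $[-1,1]$. We claim that whp, at all scales,
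\begin{align}
&\textstyle\sum_iu_i^2\,1\{|u_i|>\ell\}\le\varepsilon^2k,\label{eq:e1}\\
&\textstyle\sum_{i\in\mathcal S}(\bPsi\bv)_i^2\,1\{|(\bPsi\bv)_i|\le\tau/\ell\}\le C_\delta\varepsilon^2k\qquad\text{for all }\bv\in\mathcal V,\label{eq:e2}\\
&\textstyle\big|\sum_ip_i|p_i|\chi(u_i)\big|\le k/8\qquad\text{for all }\bm p\in\mathcal P.\label{eq:e3}
\end{align}

For \eqref{eq:e1}, if $k<\sqrt m$ then $\ell>\frac12\log m>\|\bu\|_\infty$ whp. Otherwise apply \eqref{eq:conc} to $2\|(|\bu|-\ell/2)_+\|$. This function dominates the square root of the left side and has mean at most $\varepsilon\sqrt k/2$. The failure probability is at most $2e^{-ck}$.

For \eqref{eq:e2}, majorize the indicator of $[-s_0,s_0]$ by a $(1/s_0)$-Lipschitz function with values in $[0,1]$, supported on $[-2s_0,2s_0]$. The resulting Euclidean norm has mean at most $\varepsilon\|\bPsi\|\sqrt k$ and Lipschitz constant $\tau/(\ell s_0)$. A deviation of $\varepsilon\sqrt k$ has probability at most $2e^{-cN\ell^2}$. This absorbs the union bound over $\mathcal V$.

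For \eqref{eq:e3}, the sum has mean zero and Lipschitz constant at most $8\ell\sqrt k/\tau$. The failure probability is at most $2e^{-ck\tau^2/\ell^2}$. This absorbs the union bound over $\mathcal P$ because $\varpi$ is a power of $\gamma$.

These probabilities sum to $o(1)$ over the scales. For $\gamma\ge m^{-1/2}$, every exponent is at least $m^{1/3}$. For smaller $\gamma$, only scales with $N\ge1$ matter in \eqref{eq:e2}, and only those with $3\varpi N\ge1$ matter in \eqref{eq:e3}. There the exponents are at least $c\ell^2$, with $\ell>\frac12\log m$.

\emph{Step 3: A violating vector is close to $\mathcal V$.} Assume \eqref{eq:small}--\eqref{eq:e3}, and suppose $\be$ violates the lemma. Write $\mathcal B=\mathcal B(\be)$, and choose $\gamma$ with $k/2<\|\be\|^2\le k$. By pigeonhole, for some $j\le J$ the part of $\be$ on $\{i:\tau/\ell^2\le|u_i|<\tau\}$ has norm at most $\varepsilon\sqrt k$.

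Let $\be_0$ be the part of $\be$ on $\mathcal B\cap\{|u_i|<\tau/\ell^2\}$. Let $\bv$ be the part on $\mathcal B\cap\{\tau\le|u_i|\le\ell\}$, rounded toward zero to multiples of $\theta$. Then $\bv\in\mathcal V$. By \eqref{eq:e1} and the bound $|e_i|\le4|u_i|$ on $\mathcal B$,
\[
\|\be-\bv-\be_0\|\le7\varepsilon\sqrt k .
\]
The vector $\be_0$ is supported in $\mathcal S$, and $\|\be_0\|_\infty\le4\tau/\ell^2$. Split $\bPsi\bv$ at the level $\tau/\ell$, and use $\bPsi\be=b\be$, \eqref{eq:small}, and \eqref{eq:e2}. This gives
\[
b\|\be_0\|^2=\langle\be_0,\bPsi\be\rangle\le\frac b2\|\be_0\|^2+C_\delta\varepsilon\sqrt k\,\|\be_0\|+\frac4\ell\|\bPsi\bv\|^2 .
\]
Since $\ell\ge\varepsilon^{-2}$, we obtain $\|\be_0\|\le C_\delta\varepsilon\sqrt k$. Hence $\|\be-\bv\|\le C_\delta\varepsilon\sqrt k$, and
\begin{equation}\label{eq:near}
\|\bPsi\bv/b-\bv\|\le C_\delta\varepsilon\sqrt k,\qquad \|\bv\|^2\ge k/4 .
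\end{equation}

\emph{Step 4: It is also close to $\mathcal P$.} We use Maurey's sampling method, as in \cite{rv}. Form $\bv'$ by keeping each entry of $\bv$ independently with probability $\varpi$, and put $\bm\xi:=\bPsi(\bv'/\varpi-\bv)/b$. By A2) and Cauchy--Schwarz, $\sum_lQ_{il}v_l^2\le C\ell\sqrt\gamma$ for every $i$. Averaging over the sampling therefore gives
\[
\E\|\bm\xi\|_4^4\le\frac C{\varpi^2}\sum_i\Big(\sum_lQ_{il}v_l^2\Big)^2+\frac C{\varpi^3}\sum_{i,l}Q_{il}^2v_l^4
\le Ck\Big(\frac{\ell\sqrt\gamma}{\varpi^2}+\frac{\ell^2}{m\varpi^3}\Big)\le\gamma^{1/5}k .
\]
The last step uses $1/m\le N/m=16\beta^2\gamma/\tau^2$, which holds because $\bv\ne\bm0$. By Markov's inequality, some outcome has both $\bv'\in\mathcal V'$ and $\|\bm\xi\|_4^4\le3\gamma^{1/5}k$.

For this outcome, treating the support of $\bv$ and its complement separately gives
\[
\|\Theta(\bv+\bm\xi)-\Theta(\bv)\|^2\le\sqrt N\,\|\bm\xi\|_4^2+\|\bm\xi\|_4^4/\theta^2\le\varepsilon^2k .
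\]
Also $\|\Theta(\bv)-\bv\|\le\theta\sqrt N=2\varepsilon\sqrt k$. By \eqref{eq:near}, the vector $\bm p:=\Theta(\bPsi\bv/b+\bm\xi)$ thus satisfies $\|\bm p-\bv\|\le C_\delta\varepsilon\sqrt k$. In particular $\bm p\in\mathcal P$.

On the support of $\bv$ we have $\chi(u_i)=-\operatorname{sign}v_i$. Therefore
\[
\sum_ip_i|p_i|\chi(u_i)\le-\|\bv\|^2+(\|\bm p\|+\|\bv\|)\|\bm p-\bv\|\le-k/4+C_\delta\varepsilon k .
\]
For small $\varepsilon$ this contradicts \eqref{eq:e3}, and the lemma follows.

\section{Proof of Lemma \ref{lem:se}}\label{app:se}

We use the following case of the state evolution theorem for semirandom ensembles, due to Dudeja, Sen, and Lu \cite{dsl}.

\emph{Let $\bm S$ be an $m\times m$ diagonal matrix of independent uniform signs. Let $\bm G$ be an independent standard Gaussian matrix with $m$ rows and a fixed number of columns. Let $\bPsi_1,\ldots,\bPsi_T$ be deterministic real $m\times m$ matrices of bounded operator norm, with $T$ fixed. Suppose that all entries of $\bPsi_t$ and of $\bPsi_s\bPsi_t^\top-\Sigma^{(m)}_{st}\bI$ are at most $m^{-1/2+o(1)}$ in modulus, where $\Sigma^{(m)}\to\Sigma$. For Lipschitz functions $f_t$ applied rowwise, define
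\[
\bm y^t=\bm S\bPsi_t\bm S\,f_t(\bm y^1,\ldots,\bm y^{t-1};\bm G).
\]
Let $G$ be distributed as a row of $\bm G$. Let $(Y_t)$ be centered Gaussian and independent of $G$, with $\E Y_sY_t=\Sigma_{st}\E f_sf_t$, where $f_t$ is evaluated at $(Y_1,\ldots,Y_{t-1};G)$. If $\E[Y_sf_t]=0$ for all $s<t$, then the empirical law of the rows of $(\bm y^1,\ldots,\bm y^T,\bm G)$ converges in probability, in the $W_2$ metric, to the law of $(Y_1,\ldots,Y_T,G)$.}

By \eqref{eq:ids}, the hypotheses on the matrices hold with $\bPsi_t=\bPsi$ and $\Sigma_{st}=b$. Replacing $\bA$ by $\bm S\bA$ multiplies $\bu$ and all vectors of a chain by $\bm S$. This leaves the sign-symmetrized empirical law unchanged, so we may replace $\bPsi$ by $\bm S\bPsi\bm S$.

Take $\bm G=\bm g$ and $f_1=G$, so that $\bu=(\bm g+\bm y^1)/\sqrt\delta$. For a chain, put $f_{j+2}:=h_j(\omega_j,|u|)-\E[UH]\,u$. Since $\bPsi\bu=b\bu$, we have $\bom_{j+1}=\mu_{j+1}\bu+\bm y^{j+2}$. Replacing $m/n$ by its limit in these formulas causes errors of norm $o(\sqrt m)$ only.

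In the limiting model, $f_{j+2}$ is a function of the independent pair $(U,Z)$ and is uncorrelated with both. It is therefore uncorrelated with every variable that is jointly Gaussian with them. This verifies the orthogonality hypothesis. It also gives $\E Y_{j+2}Y_1=b\,\E[f_{j+2}G]=0$. Thus $Y_{j+2}$ is independent of $U$ and has variance $v_{j+1}$, which continues the induction. This proves (i) for chains. The triangle inequality in $W_2$ extends it to all vectors of a given type.

For (ii), approximate $h$ in $L^2$ of the limiting law by a globally Lipschitz $\hat h$ that is odd in $\omega$. Then approximate $\bom$ by the last vector $\hat\bom$ of a chain. If $v>0$, subtracting a small multiple of $\omega$ from $\hat h$ makes $\E[Z\hat H]$ vanish at the parameters of this chain. If $\bom=\bu$, take $\hat\bom=\bu$, and no correction is needed. Now $\bPsi\hat h(\hat\bom,|\bu|)$ extends the chain. By (i), the Lipschitz bound on $h$, and $\|\bPsi\|\le C$, it approximates $\bPsi h(\bom,|\bu|)$. Its parameters approximate $(\mu^+,v^+)$.

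\section{Proof of Lemma \ref{lem:thr}}\label{app:thr}

In the real case, the numerator of $d(q)$ equals $\E[U^2(1-\tanh(U\Omega/(1-q)))]$. Put $r:=\sqrt{1-q}$. The pair $(U/r,\Omega/(r\sqrt q))$ has density $re^{\sqrt q\,g_1g_2}$ with respect to independent standard normals $(G_1,G_2)$. Hence
\[
d(q)=r\,\E[G_1^2\operatorname{sech}(\sqrt q\,G_1G_2)]\in(0,1).
\]
This is $1-2q+o(q)$ as $q\to0$, so $\delta_\R\ge3/2$.

Let $X:=G_1^2G_2^2/2$. The bound $\operatorname{sech}y\le1/(1+y^2/2)$ and Cauchy--Schwarz give
\[
1-\frac{d(q)}r\ge\E\frac{qG_1^2X}{1+qX}\ge\frac{q(\E G_1^2X)^2}{\E[G_1^2X(1+qX)]}=\frac{3q}{2+15q}.
\]
Thus $(1-d)/q\ge g(q):=1/(1+r)+3r/(2+15q)$.

We claim that $g(q)>1/(1+q)$ on $[0,1]$. This is clear at $q=1$. For $q<1$, use $1/(1+r)\ge1/2$ to reduce the claim to $6(1+q)>r(2+15q)$. That follows from $r\le1-q/2$ and $4-8q+7.5q^2>0$. By compactness, $qd/(1-d)\le1/g(q)-q$ is bounded away from one. Hence $\delta_\R<2$.

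In the complex case, the component of $U-\Omega$ perpendicular to $\Omega$ has conditional mean zero by reflection symmetry. So $d\ge1/2$ and $\delta_\C\ge2$.

Given $\Omega$, the parallel component has covariance $|\Omega|(1-q)$ with $|U|^2$. The conditional variance of $|U|^2$ is $2|\Omega|^2(1-q)+(1-q)^2$. Linear regression therefore gives
\[
1-d\ge y:=\E\frac{|\Omega|^2}{2|\Omega|^2+1-q}>0 .
\]
Put $a:=(1-q)/(2q)$, and let $E$ be standard exponential. Then $1-2y=\E[a/(E+a)]$, and integration by parts gives $\E[a^2/(E+a)^2]=2ay$. Thus $(1-2y)^2\le2ay$.

In terms of $R:=q(1-y)/y\ge qd/(1-d)$, this inequality reads $R^2-(1+q)R+2q^2-q\le0$. The left side is positive at $R=1.6$ for every $q\in[0,1]$, and it increases beyond that point. Hence $\delta_\C\le2.6$.

\section{Proof of Theorem \ref{thm:complex}}\label{app:complex}

All Gaussian variables are now circular complex. Squares of real variables become squared moduli, and $\E[UH],\E[ZH]$ become $\E[\bar UH],\E[\bar ZH]$. Even polynomials become real polynomials in $|u|^2$. Oddness becomes $h(e^{\mathrm i\vartheta}\omega,\psi)=e^{\mathrm i\vartheta}h(\omega,\psi)$, and the test functions in Lemma \ref{lem:se}(i) are invariant under a common phase. Stage S2 uses
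\[
\phi_t(\omega,\psi)=\bar\psi\,\frac\omega{|\omega|}\,\frac{I_1}{I_0}\Big(\frac{2\bar\psi|\omega|}{1-q_t}\Big),
\]
where $\bar\psi=\min\{\psi,B\}$ as before and $I_0,I_1$ are modified Bessel functions. This is the posterior mean for $B=\infty$, and it is Lipschitz for finite $B$. Three parts of the proof change.

\emph{Trace formula.} In \eqref{eq:wick}, $\Gamma$ becomes a directed graph with equal in-degree and out-degree at each vertex. The derivative of order $d_v$ becomes $(\partial\bar\partial)^{d_v/2}$, and $\alpha=\E\,\partial\bar\partial D$. The underlying undirected shapes are unchanged.

Every double edge has modulus $Q_{ij}$, and a single edge carries $\bPsi$ or its conjugate. So all bounds on $S(G)$ remain valid. Along a path of regular vertices, the orientation of one edge of $\Gamma$ determines the rest. Orientations therefore multiply the number of shapes by at most $2^{s+1}$.

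In the main term, the cycle $\Gamma$ runs either against the walk or with it. This yields $\Tr\bQ^L+\Tr(\bQ')^L$. Hence Lemma \ref{lem:trace} and the proof of Lemma \ref{lem:out} hold with $\bQ\oplus\bQ'$ in place of $\bQ$.

\emph{State evolution.} Multiply the rows of $\bA$ by independent uniform phases, which does not affect the data or the output. By Hoeffding's inequality, whp all entries of $\bPsi\bPsi^\top$ are at most $m^{-1/2+o(1)}$ in modulus. Fix such phases. Together with \eqref{eq:ids}, this shows that $\operatorname{Re}\bPsi$ and $\operatorname{Im}\bPsi$ satisfy the hypotheses in Appendix \ref{app:se}, with covariance $(b/2)\bI_2$.

Write each complex product as four real products. The resulting complex Gaussian variables satisfy $\E Y_s\bar Y_t=b\,\E f_s\bar f_t$ and $\E Y_sY_t=0$. Phase equivariance gives $\E[Uf_{j+2}]=\E[Zf_{j+2}]=0$, and the correlations with $\bar U$ and $\bar Z$ vanish by construction. So $f_{j+2}$ is uncorrelated with all real coordinates of $(U,Z)$, and the proof of Lemma \ref{lem:se} applies.

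\emph{Constants.} For $D=|u|^2-1$ we have $\alpha=\sigma^2=1$. Since $b>1$ by Lemma \ref{lem:thr}, we get $\Lambda=b>\rho=\sqrt b$. As $\zeta\to0$, equation \eqref{eq:kappa} gives $1+\kappa\to b$ and $b\E D_\star^2\to1/b<1$. Thus Proposition \ref{prop:init} holds, with $2b$ replaced by $b$ in its proof.

The proof of Proposition \ref{prop:mid} uses only identities for the posterior mean, so it holds with $\delta_\C$ in place of $\delta_\R$. The perturbation bound for $\bz^0$ in Section \ref{sec:finish} then gives the theorem. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ayz} N. Alon, R. Yuster, and U. Zwick, ``Color-coding,'' \emph{J. ACM}, 1995.
\bibitem{bce} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, 2006.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, 2019.
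\bibitem{blm} C. Bordenave, M. Lelarge, and L. Massouli\'e, ``Nonbacktracking spectrum of random graphs: Community detection and nonregular Ramanujan graphs,'' \emph{Ann. Probab.}, 2018.
\bibitem{cjwx} J.-F. Cai, Z. Jin, T. Wu, and R. Xia, ``Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns,'' arXiv:2609.30825.
\bibitem{cdp} E. J. Cand\`es, X. Li, and M. Soltanolkotabi, ``Phase retrieval from coded diffraction patterns,'' \emph{Appl. Comput. Harmon. Anal.}, 2015.
\bibitem{twf} Y. Chen and E. J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, 2017.
\bibitem{csx} Y. Chen, Y. Shen, and X. Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654.
\bibitem{db} R. Dudeja and M. Bakhshizadeh, ``Universality of linearized message passing for phase retrieval with structured sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, 2022.
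\bibitem{dbmm} R. Dudeja, M. Bakhshizadeh, J. Ma, and A. Maleki, ``Analysis of spectral methods for phase retrieval with random orthogonal matrices,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{dsl} R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality in regularized linear regression with nearly deterministic sensing matrices,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2208.02753.
\bibitem{gs} R. W. Gerchberg and W. O. Saxton, ``A practical algorithm for the determination of phase from image and diffraction plane pictures,'' \emph{Optik}, 1972.
\bibitem{gkk} D. Gross, F. Krahmer, and R. Kueng, ``Improved recovery guarantees for phase retrieval from coded diffraction patterns,'' \emph{Appl. Comput. Harmon. Anal.}, 2017.
\bibitem{hw} M. Huang and T. Wang, ``The Gauss--Newton method for phase retrieval from coded diffraction patterns,'' arXiv:2610.18021.
\bibitem{mdxmw} J. Ma, R. Dudeja, J. Xu, A. Maleki, and X. Wang, ``Spectral method for phase retrieval: An expectation propagation perspective,'' \emph{IEEE Trans. Inf. Theory}, 2021.
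\bibitem{oamp} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, 2017.
\bibitem{mlkz} A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborov\'a, ``Phase retrieval in high dimensions: Statistical and computational phase transitions,'' arXiv:2006.05228.
\bibitem{mm} M. Mondelli and A. Montanari, ``Fundamental limits of weak recovery with applications to phase retrieval,'' arXiv:1708.05932.
\bibitem{mv} M. Mondelli and R. Venkataramanan, ``Approximate message passing with spectral initialization for generalized linear models,'' arXiv:2010.03460.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{skz} A. Saade, F. Krzakala, and L. Zdeborov\'a, ``Spectral clustering of graphs with the Bethe Hessian,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2014.
\bibitem{gvamp} P. Schniter, S. Rangan, and A. K. Fletcher, ``Vector approximate message passing for the generalized linear model,'' in \emph{Proc. Asilomar Conf.}, 2016.
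\bibitem{szb} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' arXiv:2106.10744.
\bibitem{raf} G. Wang, G. B. Giannakis, Y. Saad, and J. Chen, ``Solving almost all systems of random quadratic equations,'' arXiv:1705.10407.
\bibitem{wzf} T. Wang, X. Zhong, and Z. Fan, ``Universality of approximate message passing algorithms and tensor networks,'' \emph{Ann. Appl. Probab.}, 2024.
\bibitem{zjvm} Y. Zhang, H. C. Ji, R. Venkataramanan, and M. Mondelli, ``Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing,'' arXiv:2602.09240.
\end{thebibliography}

\end{document}
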